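# The Price of Suboptimal Data in In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context reinforcement learning (ICRL) from suboptimal logs aims to produce an agent that adapts as well as a Bayesian who knows the task distribution. We determine how closely this can be achieved in tabular MDPs of fixed size, for arbitrary task distributions. Suppose that $N$ tasks are each logged for $L$ episodes by unknown behaviour policies with concentrability $C$, that $N$ is at least a fixed power of $L$, and that deployment lasts $K$ episodes. Up to logarithmic factors, the minimax loss against the Bayes-optimal agent is
$$\min\Big\{\sqrt K,\ \frac{C\,K^{3/2}}{L\min\{L,\log N\}}\Big\}.$$
Labelling every log with the exact optimal Q-function of its task does not improve this rate. Recording the behaviour propensities improves it exponentially. When $L=K$, the number of tasks needed for bounded loss falls from $\exp(\widetilde\Theta(\sqrt K))$ to $\mathrm{poly}(K)$.

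## 1 Introduction

An ICRL agent is pretrained on many tasks and then adapts to a new one through its context alone. Early methods need learning histories (Laskin et al., 2022) or optimal action labels (Lee et al., 2023). SPICE (Berkes et al., 2026) instead learns a value prior from suboptimal logs and updates it at test time. Its premise is that weak data can supply a prior good enough to guide exploration. The benchmark for this premise is the Bayes-optimal agent, which knows the true task distribution.

Existing analyses leave three questions open. First, how close to that agent can one get? The bounds for SPICE limit the harm of a poor prior but do not quantify what pretraining gains, and in MDPs they assume unbiased samples of $Q_\star$. Second, is ordinary state–action coverage enough? Guarantees for pretrained transformers use coverage of entire histories, which can be exponentially expensive. Third, which side information is useful? SPICE uses both learned values and logged propensities, and the statistical worth of each is unknown.

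We answer these questions with matching bounds. They depend on one quantity, the *information ratio*
$$x=\frac{L\min\{L,\log N\}}{CK}.\tag{1}$$
From raw logs, the optimal loss is $\sqrt K/(1+x)$ up to powers of $\log(2+x)$, with or without $Q_\star$ labels. With propensities, and for fixed $C$, it is $\sqrt K e^{-\Theta(x)}$. The upper bounds are attained by SALT (**S**afeguarded **A**daptation from **L**ogged **T**rajectories), which plans against the least favourable prior consistent with the logs.

## 2 Related Work

**In-context RL from suboptimal data.** DIT (Dong et al., 2025) and SPICE reweight weak trajectories during pretraining. Lin et al. (2024) bound the imitation error through a distribution ratio over whole histories. Lin et al. (2026) analyse Q-target pretraining, with a coverage constant equal to the reciprocal of the smallest positive history–action probability. Our bounds need only state–action coverage and come with matching lower bounds.

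**Meta-RL.** Tamar et al. (2022) and Rimon et al. (2022) bound the number of tasks needed when training MDPs are observed exactly. Simchowitz et al. (2021) study misspecified priors. Dorfman et al. (2021) show that poor coverage can make offline meta-RL unidentifiable. The obstruction we find persists under full coverage.

**Learning populations of parameters.** The product $L\min\{L,\log N\}$ comes from Tian et al. (2017) and Vinayak et al. (2019). They show that its inverse square root is the optimal Wasserstein error for binomial mixtures. Li and Yang (2026) and arXiv:2612.27957 study estimation and switching decisions under such mixtures. Our first lower bound uses the size-biased moment matching of Wu and Yang (2019). Ma et al. (2022) found a gap between known and unknown behaviour policies in single-task bandit evaluation. To our knowledge, the $K^{3/2}$ rate, the stability bound behind it and the exponential separation for ICRL are new.

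## 3 SALT: Pessimistic In-Context Decision Making

### 3.1 Method Overview

A *task* $M$ has $S$ states, $A$ actions, horizon $H$, a fixed initial state and rewards in $\{0,1\}$. Each triple $z=(h,s,a)$ has a law $P(\cdot\mid z)$ on the $2S$ outcomes $o=(\text{reward},\text{next state})$. An *episode policy* $u$ chooses actions deterministically from the current partial trajectory. It visits $z$ with probability $d^u_M(z)$. The optimal expected return is $V^\star_M$.

An *agent* $\pi$ plays $K$ episodes and chooses each episode policy from the earlier episodes and private randomness. This includes every frozen sequence model. Let $Y_k$ be the return of episode $k$, let $X_k=Y_1+\dots+Y_k$, and let $J_M(\pi)=\mathbb E X_K$. The regret is $KV_M^\star-J_M(\pi)$.

A *prior* $G$ is a distribution on pairs $(M,b)$, where the behaviour policy $b$ is randomised and Markov. It may depend on $M$ arbitrarily. For each of $N$ independent pairs, the learner sees $L$ independent episodes of $b$ in $M$.

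**Assumption 1 (Coverage).** Almost surely under $G$, $d^u_M(z)\le C\,d^b_M(z)$ for all $u$ and $z$.

Write $J_G(\pi)=\mathbb E_GJ_M(\pi)$ and $J_G^\star=\max_\pi J_G(\pi)$. The *minimax excess regret* is
$$\mathcal E=\inf_{\text{learners}}\ \sup_G\ \mathbb E\big[J^\star_G-J_G(\hat\pi)\big],$$
where $\hat\pi$ is the learned agent and $G$ ranges over all priors satisfying Assumption 1. We write $\mathcal E^{\rm prop}$ when each logged action comes with its propensity $b(a\mid h,s)$.

The *reference agent* for $k$ episodes treats the deterministic Markov policies as bandit arms. It plays the arm that maximises (sum of its returns $+\,H\sqrt k$)/(number of its plays), with unplayed arms first. This bonus follows Simchi-Levi et al. (2022). If $x$ is below a large constant $x_0$, SALT returns the reference agent. Otherwise it proceeds as follows.

### 3.2 Learning a Set of Priors

**Step 1: Counts.** Split each log into $D$ groups of $n=\lfloor L/D\rfloor$ episodes. Given $(M,b)$, the groups yield independent counts $k_i\sim\mathrm{Bin}(n,q_i)$.

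- For raw logs, $D=2S^2AH$. Group $i=(z,o)$ counts the episodes containing that transition, so $q_{z,o}=d_M^b(z)P(o\mid z)$.
- With propensities, the counts come from rejection sampling (Appendix B).

**Step 2: Moments.** Let $e_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|e_j\|_\infty=\sqrt{2j+1}$. Put
$$\lambda_j=\prod_{i=1}^j\frac{n+1-i}{n+1+i},\qquad \hat e_j(k)=\frac{\mathbb E\,e_j(\mathrm{Beta}(k+1,n-k+1))}{\lambda_j},\qquad \ell=\Big\lfloor\min\Big\{\frac n2,\sqrt{\frac{n\log N}{48D}}\Big\}\Big\rfloor.$$
For $\mathbf j\in\{0,\dots,\ell\}^D$, average $\prod_i\hat e_{j_i}(k_i)$ over the logs. Let $\mathcal P$ be the set of priors $G'$ satisfying Assumption 1 for which every $\mathbb E_{G'}\prod_ie_{j_i}(q_i)$ is within $\Gamma N^{-1/4}$ of its average. Here $\Gamma=(\sqrt{2\ell+1}\,e^{3\ell^2/n})^D$.

**Step 3: Planning.** Return a randomised agent maximising $\inf_{G'\in\mathcal P}J_{G'}(\pi)$, or any agent if $\mathcal P$ is empty.

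### 3.3 Test-Time Safeguard

A Bayes-optimal agent can be badly misled by one unexpected observation. Our analysis uses a version that compares its recent returns with its earlier ones.

**Definition 1 (Guarded agent).** Fix a distribution $G$ on tasks and $\varepsilon\in(0,1/2]$. Put $m=\lfloor\varepsilon^2K\rfloor$ and $\beta=c_1\sqrt K\log(1/\varepsilon)$, with $c_1$ a large constant. The deterministic agent $\pi^\circ$ runs the reference agent for $m$ episodes and then continues Bayes-optimally for $G$. Let
$$v_t=\max\big(\{0\}\cup\{(X_s-\beta)/s:\ \max(m,1)\le s\le t\}\big).$$
The *alarm time* $T$ is the first $t$ such that $\sum_{k=s+1}^t(v_{k-1}-Y_k)>\beta$ for some $m\le s<t$. The guarded agent follows $\pi^\circ$ through episode $T$ and then starts a fresh reference agent.

## 4 Regret Bounds

### 4.1 Raw Logs

**Theorem 1 (Minimax excess regret).** Let $S,A\ge2$ and $H\ge3$. There are $c,c',c_0>0$, depending only on $(S,A,H)$, such that for all $K\ge1$, $L\ge2$, $C\ge32A$ and $N\ge L^{c_0}$,
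$$\frac{c\sqrt K}{1+x}\ \le\ \mathcal E\ \le\ \frac{c'\sqrt K\,\log^4(2+x)}{1+x}.$$
SALT attains the upper bound. The lower bound holds for every $N\ge2$, even if each log is labelled with the exact $Q_\star$ of its task.

The proof is in Appendix A. Intuitively, the logs cannot reveal how an event relates to the task once its probability per episode falls below $1/(L\min\{L,\log N\})$. A deployed agent can trigger that event $C$ times more often and has $K$ attempts. It therefore sees the event with probability about $1/x$. Knowing what the event means is worth up to $\sqrt K$.

The main difficulty is to show that it is worth no more. The usual simulation lemma allows a perturbation of size $\delta$ per episode to change the total return by order $K^2\delta$. Lemma 2 shows that, for $\delta\le1/(2K)$, the Bayes-optimal value changes by only $O(K^{3/2}\delta\log^2(1/(K\delta)))$.

### 4.2 Extension to Logs with Propensities

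**Theorem 2 (Exponential rate with propensities).** Let $C\ge A\ge2$. There are $c,c',c_0>0$, depending only on $(S,A,H,C)$, such that for $L\ge2$ and $N\ge L^{c_0}$,
$$\mathcal E^{\rm prop}\le c'\sqrt K\,e^{-cx}\ \ \text{ if }L\le K,\qquad \mathcal E^{\rm prop}\ge c\sqrt K\,e^{-c'x}\ \ \text{ if }L\le K/40.$$
The lower bound holds even if the learner chooses the logged actions adaptively and is told the optimal actions of every training task.

The proof is in Appendix B. Thus suboptimal logs with propensities match labelled on-policy data, up to the constants. Solving both theorems for bounded excess gives the following.

**Corollary 1 (Cost of a constant excess).** Fix $S,A,H,C$ as in Theorem 1 and let $K\to\infty$. The data needed for $O(1)$ excess regret are:

| Regime | Raw logs, with or without $Q_\star$ | Logs with propensities |
|---|---|---|
| $L=K$ | $N=\exp(\widetilde\Theta(\sqrt K))$ | $N=K^{O(1)}$ |
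| Polynomially many tasks | $L=\widetilde\Theta(K^{3/2})$ | $L=\Theta(K)$ |
| Unlimited tasks | $L=\widetilde\Theta(K^{3/4})$ | $L=\Theta(\sqrt{K\log K})$ |

**Corollary 2 (Distribution shift).** Restrict Step 3 to mixtures of guarded agents with parameter $\varepsilon$. Both upper bounds then increase by $O(\varepsilon\sqrt K\log^2(1/\varepsilon))$. The learned agent has regret $O(\varepsilon^{-3}\sqrt K)$ on every task, including tasks outside the support of the prior.

## 5 Discussion

The hard priors in Theorem 1 have three steps, two states and two actions. Their behaviour policies cover everything but vary between tasks. The learner cannot tell whether an observation was rare because of the task or because of the behaviour. Exact values leave this ambiguity in place, whereas propensities remove it. This gives a statistical reason to record propensities when logs come from many different controllers.

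The results have limitations. They are worst-case over priors, and structured priors can be easier. The constants grow at least exponentially with the size of the MDP, and $c_0$ grows with $D$. SALT is not computationally efficient. Rewards are binary, and a factor $\log^4(2+x)$ remains in Theorem 1.

## 6 Conclusion

Suboptimal logs with ordinary coverage suffice for near-Bayes-optimal in-context learning. Their cost is $\widetilde\Theta(CK^{3/2}/(L\min\{L,\log N\}))$, capped at $\sqrt K$. Exact value labels do not reduce this cost in the worst case, while propensities reduce it exponentially.

# Appendix

## A Proof of Theorem 1

**Proof Overview.** For the upper bound we (i) show that guarded agents are nearly Bayes-optimal and stable (Lemmas 1–2); (ii) reduce the problem to priors with nearly equal moments (Lemmas 3–4); and (iii) approximate the value of a guarded agent by a polynomial, after a small perturbation of the task (Lemmas 5–6). For the lower bound we build two priors with nearly identical logs that give opposite meanings to a rare observation.

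**Notation.** The constant $c$ depends only on $(S,A,H)$ and may change from line to line. An *environment* assigns to each episode policy a law on its trajectories. Tasks are special cases. The distance between two environments is the largest total variation distance between these laws. Environments at distance $\delta$ give every episode policy the same mean return up to $H\delta$. For tasks, coupling step by step gives
$$\mathrm{dist}(M,M')\le\max_u\sum_zd_M^u(z)\,\mathrm{TV}\big(P(\cdot\mid z),P'(\cdot\mid z)\big).\tag2$$

### A.1 Upper bound

**Lemma 1 (Reference agent).** There is $\rho=\rho(S,A,H)$ such that, in any environment within distance $\delta$ of a task $M$, the $k$-episode reference agent satisfies $\|kV_M^\star-X_k\|_4\le\rho\sqrt k+kH\delta$.

*Proof.* There are $I=A^{SH}$ arms. The best has mean $V$ with $|V-V^\star_M|\le H\delta$. Let $S_{i,j}$ be the centred sum of the first $j$ returns of arm $i$. By the maximal Hoeffding inequality, $W=\max_{i,\,j\le k}|S_{i,j}|$ satisfies $\|W\|_4\le c\sqrt k$.

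The index of the best arm never falls below $V-U$, where $U=\sup_j(-S_{\star,j}-H\sqrt k)^+/j$. Apply Ville's inequality to $\exp(-\lambda S_{\star,j}-j\lambda^2H^2/8)$ with $\lambda=8t/H^2$. This gives $\Pr(U>t)\le e^{-8t\sqrt k/H}$, so $\|U\|_4\le c/\sqrt k$.

If an arm with gap $\Delta$ is played after $j\ge1$ earlier plays, then $j\Delta\le jU+W+H\sqrt k$. Summing over the last play of each arm gives
$$|kV-X_k|\le kU+I(2W+H\sqrt k+H).\qquad\square$$

**Lemma 2 (Stability of guarded agents).** Let $\pi$ be the guarded agent for $(G,\varepsilon)$.

(a) In any environment within distance $\delta$ of any task $M$, $\|X_K-KV_M^\star\|_2\le c(\varepsilon^{-3}\sqrt K+K\delta)$.

(b) If $(M,M')$ is a random pair of tasks with $M\sim G$ and $\mathrm{dist}(M,M')\le\varepsilon/K$ almost surely, then
$$\mathbb E J_{M'}(\pi)\ge J_G^\star-c\,\varepsilon\sqrt K\log^2(1/\varepsilon).$$

*Proof.* Put $m_1=\max(m,1)$, so that $K/m_1\le2\varepsilon^{-2}$. Write $V^\star=V^\star_M$ and $Z_s=sV^\star-X_s$. The sequence $v_t$ is nondecreasing in $[0,H]$. The definitions of $T$ and $v_s$ give, for every real $V$,
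$$\sum_{s<k\le T\wedge K}(V-Y_k)\le K(V-v_s)^++\beta+H\qquad(s\ge m),\tag3$$
$$(V^\star-v_s)^+\le(Z_s^++\beta)/s\qquad(s\ge m_1).\tag4$$
Centre each $Y_k$ at the mean return of its episode policy, and let $W$ be the largest absolute partial sum. Then $\Pr(W>t)\le2e^{-2t^2/(KH^2)}$.

*Part (a).* We have $X_K\le K(V^\star+H\delta)+W$. For the other direction, split the run at $m$ and $T\wedge K$. Lemma 1 controls the first and last pieces. For the middle piece use (3) with $s=m$. If $m\ge1$, then (4) and Lemma 1 bound the $L^2$ norm of $K(V^\star-v_m)^+$ by $c\varepsilon^{-2}\beta+KH\delta$. If $m=0$, this term is at most $KH\le H\varepsilon^{-2}$. Since $\beta\le c_1\sqrt K/\varepsilon$, part (a) follows.

*Part (b).* Let $R^\star=K\,\mathbb EV^\star-J_G^\star$, so $R^\star\le\rho\sqrt K$. After its first $m$ episodes, $\pi^\circ$ could discard its data and run the first $K-m$ episodes of an optimal agent. Its Bayes regret is therefore at most $R^\star+\rho\varepsilon\sqrt K$.

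*Step 1: the alarm is rare under $G$.* Run $\pi^\circ$ on $M\sim G$, and let $\mathcal F_k$ be the observed history. Put
$$\bar Y_k=\mathbb E[Y_k\mid\mathcal F_{k-1}],\qquad a_k=\mathbb E[V^\star\mid\mathcal F_{k-1}]-\bar Y_k\in[0,H],\qquad g_k=\mathbb E[(v_{k-1}-V^\star)^+\mid\mathcal F_{k-1}].$$
Then $v_{k-1}-Y_k\le g_k+a_k+(\bar Y_k-Y_k)$. An alarm therefore requires one of the following three events. Each has probability at most $c\varepsilon$ when $c_1$ is large.

- *Some partial sum of $\bar Y_k-Y_k$ exceeds $\beta/6$ in modulus.* Apply the maximal Azuma inequality.
- *The sum $\sum_kg_k$ exceeds $\beta/3$.* Since $X_s\le sV^\star+W$, we have $(v_K-V^\star)^+\le(W-\beta)^+/m_1$. Hence $\mathbb E\sum_kg_k\le2\varepsilon^{-2}\mathbb E(W-\beta)^+\le c\varepsilon\sqrt K$. Apply Markov's inequality.
- *The sum $\sum_{k>m}a_k$ exceeds $\beta/3$.* We use Khas'minskii's argument. At any time $t\ge m$, $\pi^\circ$ could restart the reference agent, so $\mathbb E[\sum_{k>t}a_k\mid\mathcal F_t]\le\rho\sqrt K$. From any such stopping time, the sum thus grows by more than $2\rho\sqrt K$ with probability at most $1/2$. Iterating gives $\Pr\big(\sum_{k>m}a_k>j(2\rho\sqrt K+H)\big)\le2^{-j}$.

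*Step 2: coupling.* Run $\pi^\circ$ on both $M$ and $M'$, with primes denoting the second run. Couple episodes maximally while the histories agree, and let $\tau$ be the first episode in which they differ. Given the tasks and the joint past, $\tau=k$ has probability at most $\varepsilon/K$. By Step 1, $\Pr(T'\le K)\le c\varepsilon$. The episodes of $\pi$ after the alarm therefore contribute at most $c\varepsilon\sqrt K$ to its regret on $M'$.

The first $m$ episodes contribute at most $\rho\varepsilon\sqrt K$. In episodes $k\le\tau$ both runs use the same episode policy. These episodes contribute at most $R^\star+\rho\varepsilon\sqrt K+2H\varepsilon$.

The remaining episodes satisfy $\tau\vee m<k\le T'\wedge K$. By optional stopping and (3), they contribute at most
$$\varepsilon(\beta+H)+K\,\mathbb E\big[\mathbf 1\{\tau\le K\}(V^\star_{M'}-v'_{\tau\vee m})^+\big].$$
We bound the second term in two parts. On $\{\tau\le m\}$, which is empty if $m=0$, (4) and Lemma 1 bound it by
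$$\frac Km\Big(2\beta\,\frac{m\varepsilon}K+\frac{\mathbb E|Z_m'|^4}{\beta^3}\Big)\le2\beta\varepsilon+\frac{\rho^4mK}{\beta^3}\le c\beta\varepsilon.$$
On $\{\tau=s+1\}$ with $s\ge m$, we have $v'_\tau\ge v_s$. Also $\mathbb EZ_s^+\le c\sqrt K$, because $\pi^\circ$ has Bayes regret at most $2\rho\sqrt K$ and $\mathbb EW\le c\sqrt K$. By (4), these events contribute at most
$$\varepsilon\sum_{s=m}^{K-1}\Big(\mathbb E(V^\star-v_s)^++\frac{H\varepsilon}K\Big)\le\varepsilon\Big(2H+c\beta\sum_{s=m_1}^K\frac1s\Big)\le c\beta\varepsilon\log\frac1\varepsilon.$$
The expected regret of $\pi$ on $M'$ is thus at most $R^\star+c\varepsilon\sqrt K\log^2(1/\varepsilon)$. Finally, $K|V^\star_{M'}-V^\star_M|\le H\varepsilon$. $\square$

The next identity is due to Derriennic (1981). Give $\{0,\dots,n\}$ and $[0,1]$ their uniform probability measures, and let $(\mathcal Bg)(q)=\mathbb E\,g(\mathrm{Bin}(n,q))$.

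**Lemma 3 (Binomial spectrum).** For $j\le n$, we have $\mathcal B\mathcal B^*e_j=\lambda_je_j$, $\mathcal B\hat e_j=e_j$ and $\lambda_j\le e^{-j^2/(2n)}$. For $j\le n/2$, we have $\lambda_j\ge e^{-3j^2/n}$.

*Proof.* The adjoint is $(\mathcal B^*f)(k)=\mathbb Ef(\mathrm{Beta}(k+1,n-k+1))$. So $\mathcal B\mathcal B^*$ maps $q^j$ to the binomial expectation of
$$\frac{(k+1)\cdots(k+j)}{(n+2)\cdots(n+j+1)}.$$
This expectation is $\lambda_jq^j$ plus lower-order terms. The operator is self-adjoint and preserves degrees, so the $e_j$ are its eigenfunctions. The bounds follow from $\frac{1-t}{1+t}\le e^{-2t}$ on $[0,1]$ and $\frac{1-t}{1+t}\ge e^{-3t}$ on $[0,1/2]$. $\square$

From now on $x\ge x_0$ and $N\ge L^{c_0}$, with $x_0$ and $c_0$ large. Then $K\le L^2$, $x\le L^2$ and $\ell^2\asymp L\min\{L,\log N\}$. Call $G'$ *matched* to $G$ if it satisfies Assumption 1 and
$$|\mathbb E_Gp(q)-\mathbb E_{G'}p(q)|\le N^{-1/8}\|p\|_\infty$$
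for every polynomial $p$ on $[0,1]^D$ of degree at most $\ell$ in each variable.

**Lemma 4 (Reduction to matched priors).** The excess regret of SALT is at most $\sup_{G'}(J_G^\star-J^\star_{G'})+KHN^{-1/4}$, where $G'$ ranges over the priors matched to $G$.

*Proof.* By Lemma 3, the statistics in Step 2 are unbiased and bounded by $\Gamma$. Chebyshev's inequality gives $\Pr(G\notin\mathcal P)\le(\ell+1)^DN^{-1/2}\le N^{-1/4}$.

Suppose that $G,G'\in\mathcal P$. Each Legendre coefficient of $p$ is at most $\|p\|_\infty$ in modulus. The two means of $p$ therefore differ by at most $2(\ell+1)^D\Gamma N^{-1/4}\|p\|_\infty$. Since $e^{3D\ell^2/n}\le N^{1/16}$ and $c_0$ is large, $G'$ is matched to $G$.

The set $\mathcal P$ is convex and there are finitely many deterministic agents. The minimax theorem gives $J_G(\hat\pi)\ge\max_\pi\inf_{\mathcal P}J_{G'}(\pi)=\inf_{\mathcal P}J^\star_{G'}$. $\square$

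The next lemma is a local version of the Jackson–Stechkin construction. Below, $\|\cdot\|$ is the maximum norm and $\sin^2$ acts coordinatewise.

**Lemma 5 (Polynomial approximation).** Let $F:\mathbb R^D\to\mathbb R$ be bounded and measurable, and even and $\pi$-periodic in each coordinate. Let $r\ge1$ be an integer and let $\ell y\ge500r$. There is a polynomial $p$ of degree at most $\ell$ in each variable, with $\|p\|_\infty\le11^r\|F\|_\infty$, such that
$$|p(\sin^2\phi)-F(\phi)|\le4DBe^{-r}$$
whenever $\phi$ satisfies the following for some numbers $F_0$ and $B$:

1. $F(\phi+w)-F_0$ extends holomorphically to $\|w\|<y$, with modulus at most $B$;
2. $|F(\phi+t)-F_0|\le B(1+\|t\|/y)$ for all real $t$.

*Proof.* Let $s_k=1+k/r$ for $0\le k\le r$, and let $\alpha_k$ be the Lagrange weights for extrapolating from these nodes to $0$. Then $|\alpha_k|\le(2r)^r/(k!(r-k)!)$, so $\sum_k|\alpha_k|\le(4e)^r\le11^r$.

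Put $\nu=\ell/(r+1)$. Let $t$ have independent coordinates with density proportional to $(\sin(\nu t_i)/(\nu t_i))^{2r+2}$. This function is at most $\min(1,|\nu t_i|^{-2r-2})$, and its integral is at least $(2/\nu)(\sin1)^{2r+2}$. Hence $\mathbb E|t_i|^r\le(2/\nu)^r$ and $\mathbb E\|t\|^r\le D(4r/\ell)^r$.

Define $\tilde F(\phi)=\sum_k\alpha_k\mathbb EF(\phi+s_kt)$. The characteristic function of $t_i$ vanishes outside $[-2\ell,2\ell]$, and $s_k\ge1$. So $\tilde F$ is an even trigonometric polynomial of degree at most $\ell$ in each $2\phi_i$. It therefore equals $p(\sin^2\phi)$ for a polynomial $p$ with the stated degree and norm.

Fix $t$ and put $\chi=2\|t\|/y$. Let $g(s)=F(\phi+st)-F_0$, and let $g_r$ be its Taylor polynomial of degree $r-1$ at $0$. On $[1,2]$, the $i$-th Taylor term is at most $B\chi^i$ in modulus. If $\chi\le1/2$, then $|g-g_r|\le2B\chi^r$ there. If $\chi>1/2$, then $|g|$ and $|g_r|$ are each at most $2B(2\chi)^r$. Since $\sum_k\alpha_kg_r(s_k)=g(0)$,
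$$|\tilde F(\phi)-F(\phi)|\le4B\,11^r\,\mathbb E(2\chi)^r\le4DB\Big(\frac{176r}{\ell y}\Big)^r\le4DBe^{-r}.\qquad\square$$

For raw logs, the task is not a smooth function of $q$ near rarely visited states. We therefore regularise it. For $\eta>0$ and any $q\in[0,1]^D$, put $\omega_{z,o}=q_{z,o}+\eta$ and $\omega_z=\sum_o\omega_{z,o}$. Let $M_\eta(q)$ be the task with kernel $\omega_{z,o}/\omega_z$.

**Lemma 6 (Regularised tasks).** Suppose that $\varepsilon:=CKD\eta\le1/2$, and that $q=\sin^2\phi$ comes from a pair $(M,b)$ satisfying Assumption 1.

(a) $\mathrm{dist}(M,M_\eta(q))\le\varepsilon/K$.

(b) Let $\pi$ be any guarded agent with parameter $\varepsilon$, and let $F(\psi)=J_{M_\eta(\sin^2\psi)}(\pi)$. Then $\phi$ satisfies conditions 1 and 2 of Lemma 5 with $y=\sqrt\eta/24$ and $B=c\,\varepsilon^{-3}\sqrt K$.

*Proof.* Write $M_0=M_\eta(q)$. At $z$, the kernels of $M$ and $M_0$ differ by at most $2S\eta/\omega_z$ in total variation. Also $d_M^u(z)\le C\omega_z$. So (2) gives (a). It follows that
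$$d^u_{M_0}(z)\le C\omega_z+CD\eta\le cC\omega_z.\tag5$$
For (b) we take $F_0=KV^\star_{M_0}$.

*Condition 2.* The map $\psi\mapsto\sqrt{\sin^2\psi+\eta}$ is 1-Lipschitz. A real shift $t$ thus moves the vector $(\sqrt{\omega_{z,o}})_o$, whose Euclidean norm is $\sqrt{\omega_z}$, by at most $\sqrt{2S}\|t\|$. The kernel at $z$ then moves by at most $c\|t\|/\sqrt{\omega_z}$ in Hellinger distance, and so in total variation. By (5), $d^u_{M_0}(z)\le\sqrt{cC\omega_z}$. By (2), the task moves by at most $c\sqrt C\|t\|$. Now apply Lemma 2(a), noting that $K\sqrt C\le\sqrt K/y$.

*Condition 1.* Let $w$ be complex with $\|w\|<y$. We have $\sin^2(\phi_i+w_i)-\sin^2\phi_i=\sin w_i\,\sin(2\phi_i+w_i)$. For $i=(z,o)$, its modulus is at most $2y(4\sqrt{q_i}+2y)\le12y\sqrt{\omega_{z,o}}$. So $\omega_{z,o}$ is multiplied by $1+\alpha_o$, where
$$|\alpha_o|\le\tfrac12\sqrt{\eta/\omega_{z,o}}\le\tfrac12.$$
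The kernel is multiplied by the holomorphic factor $\Lambda=(1+\alpha_o)/(1+\bar\alpha)$, where $\bar\alpha$ is the mean of $\alpha_o$ under $M_0$. Given $z$, under $M_0$,
$$|\Lambda|\le3,\qquad\mathbb E\Lambda=1,\qquad\mathbb E|\Lambda|^2-1\le4\,\mathbb E|\alpha_o-\bar\alpha|^2\le2S\eta/\omega_z.$$
Telescope over one episode and use (5):
$$\mathbb E\prod_{h\le H}|\Lambda_h|^2\le1+9^H\sum_zd^u_{M_0}(z)\frac{2S\eta}{\omega_z}\le1+cC\eta.$$
The product $\Lambda^{(K)}$ over all $K$ episodes therefore has mean $1$ and second moment at most $e^{cCK\eta}\le c$. Finally,
$$F(\phi+w)-F_0=\mathbb E_{M_0}\big[(X_K-F_0)\Lambda^{(K)}\big].$$
The Cauchy–Schwarz inequality and Lemma 2(a) finish the proof. $\square$

**Putting everything together.** If $x<x_0$, the reference agent has excess at most $\rho\sqrt K$. Otherwise take $r=\lceil4\log x\rceil$ and $\eta=(12000\,r/\ell)^2$. Then $\ell y=500r$ and $\varepsilon\asymp(\log^2x)/x$, which is at most $1/2$. The loss in Lemma 2(b) is at most $\delta_1=c\sqrt K(\log^4x)/x$.

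Let $G'$ be matched to $G$. Let $G_\eta$ and $G'_\eta$ be the laws of $M_\eta(q)$ under $G$ and $G'$. Lemmas 6(a) and 2(b) give
$$|J_G^\star-J^\star_{G_\eta}|\le\delta_1,\qquad|J^\star_{G'}-J^\star_{G'_\eta}|\le\delta_1.$$
Let $\pi$ be the guarded agent for $(G_\eta,\varepsilon)$. Lemma 2(b) with $M'=M$ gives $J_{G_\eta}(\pi)\ge J^\star_{G_\eta}-\delta_1$. Lemmas 6(b) and 5 give
$$|J_{G_\eta}(\pi)-J_{G'_\eta}(\pi)|\le c\sqrt K\varepsilon^{-3}e^{-r}+11^rKHN^{-1/8}\le c\sqrt K/x.$$
The last step uses $11^r\le11x^{10}$, $K,x\le L^2$ and $N\ge L^{c_0}$. Hence $J^\star_G-J^\star_{G'}\le3\delta_1+c\sqrt K/x$, and Lemma 4 proves the upper bound. $\square$

*Proof of Corollary 2.* Apply the minimax theorem in Lemma 4 to the finite set of guarded agents. By Lemma 2(b), the maximin value falls by at most $c\varepsilon\sqrt K\log^2(1/\varepsilon)$. Lemma 2(a) bounds the regret on every task. $\square$

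### A.2 Lower bound

We use Le Cam's two-point method. Suppose that the excess regrets of every agent under $G_+$ and $G_-$ sum to at least $g$. Suppose also that the two laws of the training data are within total variation $1/2$. Then every learner has expected excess at least $g/4$ under one of the two priors.

It suffices to treat $S=A=2$, $H=3$ and $C\ge32$. Extra states can be unreachable and extra steps can pay nothing. Extra actions can copy an existing one and share its behaviour probability. This multiplies the coverage constant by at most $A$.

**Step 1: Tasks.** Put
$$d=\min\{L,\lceil\log_24N\rceil\},\quad\bar\xi=\frac d{8eL},\quad\eta=\min\Big\{\frac{\bar\xi}{100d^2},\frac1{CK}\Big\},\quad w=\Big(\frac C2-2\Big)\eta,\quad\Delta=\frac1{30\sqrt K}.$$
A task has two signs $\sigma,\kappa$ and a *cue* probability $p$.

- At step 1, both actions lead to state 1 (the cue) with probability $p$, and otherwise to state 0.
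- At step 2, the action *look* in state 1 leads to state 1 if $\kappa=+$. All other transitions lead to state 0. Looking therefore reveals $\kappa$.
- At step 3, action $a\in\{\pm1\}$ pays 1 with probability $1/2+a\sigma\Delta$.

There are no other rewards, so $Q_\star$ depends only on $\sigma$.

A task is either *silent*, with $p=0$, or has $p=w+2\xi$ for some $\xi\in[\eta,\bar\xi]$. The behaviour is uniform, except that in the second case it looks at a cue with probability $\xi/p\in[2/C,1/2]$. Every occupancy ratio is at most $2$ in a silent task and at most $2p/\xi\le C$ otherwise. So Assumption 1 holds.

**Step 2: Priors.** Let $\xi_0,\dots,\xi_d$ be the Chebyshev extremal points of $[8\eta,\bar\xi]$, and let $\alpha_i$ be their Lagrange weights at $\eta$. Then $\sum_i\alpha_i=1$, and the weights alternate in sign. With $T_d$ the Chebyshev polynomial,
$$\sum_i|\alpha_i|=T_d\Big(1+\frac{14\eta}{\bar\xi-8\eta}\Big)\le T_d\Big(1+\frac1{6d^2}\Big)\le\cosh\frac1{\sqrt3}\le2.$$
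Consider the probability measures $\nu_+\propto\delta_\eta+\sum_i\alpha_i^-\delta_{\xi_i}$ and $\nu_-\propto\sum_i\alpha_i^+\delta_{\xi_i}$. They have the same moments up to order $d$. Moreover, $\nu_+(\{\eta\})\ge2/3$ and $\nu_-$ is supported on $[8\eta,\bar\xi]$.

Let $\mu_\pm(d\xi)=(\eta/\xi)\nu_\pm(d\xi)$, and give the missing mass to the silent task. The moments of $\mu_+$ and $\mu_-$ agree at orders $1,\dots,d+1$. Under $G_s$, for $s=\pm$, the signs $\sigma,\kappa$ are independent and uniform, and $\xi\sim\mu_{s\sigma\kappa}$.

**Step 3: The logs are nearly identical.** Classify each logged episode as *no cue*, *cue without look* or *look*. The labelled log can be generated from these classes, from $\sigma$, and from $\kappa$ if some look occurs. Fix $\sigma$.

If there is no look, then $\kappa$ is averaged out. The probability of the class sequence is then the same under both priors.

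Silent tasks produce no looks. In any other task the sequence has law $(P_0+\xi Q)^{\otimes L}$, where $P_0=(1-w,w,0)$ and $Q=(-2,1,1)$. Expand this law in powers of $\xi$. Order zero gives no mass to sequences with a look. Orders $1,\dots,d+1$ cancel between $\mu_+$ and $\mu_-$. Each order $i>d+1$ has $\ell_1$ norm at most $\binom Li(4\bar\xi)^i\le2^{-i}$.

So the two laws of one log are within total variation $2^{-d}$, and they are equal if $d=L$. The laws of $N$ logs are within $1/4$.

**Step 4: The optimal agents differ.** Multiply the action at step 3 by $2\cdot\text{reward}-1$. Given $\sigma$, the resulting signs are independent with mean $2\sigma\Delta$, whatever the agent does. Let $y$ list them for the first $k-1$ episodes, with law $p_\sigma$. By Pinsker's inequality, $\mathrm{TV}(p_+,p_-)\le3\Delta\sqrt K=1/10$.

Let $\mathfrak h$ consist of $y$, the pattern $\mathfrak c$ of cues in episodes $1,\dots,k$, and $\kappa$ if a cue has occurred. The step-3 action in episode $k$ is a function of $\mathfrak h$ and private randomness. An agent that always looks observes all of $\mathfrak h$. Put $f_s(\mathfrak h)=\mathbb E_{G_s}[\sigma\mathbf 1_{\mathfrak h}]$.

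If the action has conditional mean $\bar a(\mathfrak h)$, episode $k$ earns $1/2+\Delta\sum_{\mathfrak h}\bar af_s$. The optimal agent earns $1/2+\Delta\sum_{\mathfrak h}|f_s|$. The two excesses in this episode therefore sum to at least
$$\Delta\sum_{\mathfrak h}\big(|f_+|+|f_-|-|f_++f_-|\big)\ge\Delta\sum_{\mathfrak h\text{ with a cue}}\big(|f_+-f_-|-|f_++f_-|\big).\tag6$$
Let $\mu_\pm(\mathfrak c)$ be the probability of the pattern under $\mu_\pm$. When there is a cue, $f_s=\frac14\sum_\sigma\sigma\,p_\sigma(y)\,\mu_{s\sigma\kappa}(\mathfrak c)$. Hence
$$|f_+-f_-|=\tfrac14(p_++p_-)\,|\mu_+-\mu_-|,\qquad|f_++f_-|=\tfrac14|p_+-p_-|\,(\mu_++\mu_-).$$
Let $E_\pm=\eta\int\xi^{-1}(1-(1-p)^k)\,d\nu_\pm$ be the probability of at least one cue. Summing over $y$, $\kappa$ and $\mathfrak c$ shows that (6) is at least $\Delta(0.9E_+-1.1E_-)$.

At $\xi=\eta$ we have $p=C\eta/2\le1/(2K)$, so $1-(1-p)^k\ge3kp/4$. This gives $E_+\ge kC\eta/4$. For $\xi\ge8\eta$ we have $p/\xi\le C/16+2\le C/8$, so $E_-\le kC\eta/8$. Thus (6) is at least $\Delta kC\eta/12$.

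Summing over $k$ gives $g\ge\sqrt K\cdot CK\eta/720$. Finally, $CK\eta=\min\{1,CK/(800eLd)\}\ge c/(1+x)$. This completes the proof of Theorem 1. $\square$

## B Proof of Theorem 2

**Proof Overview.** Propensities give coordinates in which the value is analytic without regularisation. Lemma 5 then yields exponential accuracy. The lower bound hides the best action in the fine structure of a bandit prior. Constants may now depend on $C$.

### B.1 Upper bound

**Counts.** At a reachable state, compare $b$ with the policy that follows $b$ but plays $a$ there. Assumption 1 gives $b(a\mid h,s)\ge1/C$. As in per-episode rejection sampling (Mandel et al., 2016), keep a logged trajectory with probability $\prod_h(C\,b(a_h\mid h,s_h))^{-1}$. An episode is kept and equals $\zeta$ with probability
$$q_\zeta=C^{-H}\prod_hP(o_h\mid z_h).$$
Step 1 of SALT uses one group for each of the $D=(2SA)^H$ trajectories, and group $\zeta$ counts its kept copies of $\zeta$. Lemma 4 applies unchanged.

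**Analyticity.** For any nonnegative vector $q$, define an environment as follows. Under $u$, the trajectories consistent with $u$ have probabilities proportional to $q_\zeta$, or uniform probabilities if these all vanish. If $q=\sin^2\phi$ comes from a task $M$, this environment is $M$, and every normalising sum equals $C^{-H}$. Any other nonnegative $q'$ thus gives an environment within distance $c\|q'-q\|$ of $M$.

Let $\pi$ be the guarded agent for $(G,\varepsilon)$, and let $F(\psi)$ be its value in the environment $\sin^2\psi$. Put $F_0=KV_M^\star$. By Lemma 2(a), for real $t$,
$$|F(\phi+t)-F_0|\le c(\varepsilon^{-3}\sqrt K+K\|t\|).$$
For complex $w$ with $\|w\|<y$, put $\tilde q=\sin^2(\phi+w)$. If $y$ is below a small constant, then $\|\tilde q-q\|\le cy$ and each normalising sum has modulus at least $C^{-H}/2$. Moreover,
$$|\tilde q_\zeta|-\mathrm{Re}\,\tilde q_\zeta=2\big(\mathrm{Im}\sin(\phi_\zeta+w_\zeta)\big)^2\le cy^2.$$
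So each normalising sum satisfies $\sum|\tilde q_\zeta|\le(1+cy^2)|\sum\tilde q_\zeta|$.

The complex weights of the $K$-episode histories sum to one. Each has modulus at most $e^{cKy^2}$ times the probability of that history in the environment $|\tilde q|$. Lemma 2(a) in that environment shows that both conditions of Lemma 5 hold with
$$B=c\,e^{cKy^2}\big(\varepsilon^{-3}\sqrt K+Ky\big).$$

**Putting everything together.** Take $y=c_2\ell/K$, $r=\lfloor\ell y/500\rfloor$ and $\varepsilon=e^{-r/4}$. Since $\ell\le K$, we have $y\le c_2$. Choose $c_2$ small and then $x_0$ large. For $x\ge x_0$ this gives $r\ge3$, $r\asymp x$ and $cKy^2\le r/8$. Hence $B\le c\sqrt Ke^{7r/8}$.

For $G'$ matched to $G$, Lemmas 2(b) and 5 give
$$J_G^\star-J^\star_{G'}\le c\sqrt Ke^{-r/8}+11^rKHN^{-1/8}.$$
Since $L\le K$, we have $11^r\le N^{1/32}$ and $x\le\log N$. Also $K\le L^2\le N^{1/32}$. The last term, and the term $KHN^{-1/4}$ in Lemma 4, are therefore at most $He^{-x/16}$. For $x<x_0$ the reference agent suffices. $\square$

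### B.2 Lower bound

Only step 1 pays a reward, and all transitions lead to one fixed state. Label the first action $a=+1$ and all others $a=-1$. Action $a$ has mean $\mu+a\sigma\Delta$, where $\mu=1/4+\theta/2$ and $\theta\in[0,1]$. Uniform behaviour satisfies Assumption 1.

**Priors.** Put $k=\lfloor K/2\rfloor$, $j=\min\{L+1,\lceil5\sqrt{L\log N}\rceil\}$ and $\alpha=2\pi(j+1)/k$. Since $L\le K/40$, we have $\alpha\le1$. Let
$$f(\theta)=\mathbb E\cos\big(\alpha\,\mathrm{Bin}(k,\mu)\big)=\mathrm{Re}\Big[e^{ik\alpha/2}\big(\cos\tfrac\alpha2+i(2\mu-1)\sin\tfrac\alpha2\big)^k\Big].$$
The bracket has modulus at least $\gamma:=e^{-k\alpha^2/4}\ge e^{-c'x}$. As $\theta$ crosses $[0,1]$, its argument increases by at least $k\alpha/2=\pi(j+1)$. So $f$ alternates in sign, with $|f|\ge\gamma$, at some points $\theta_0<\dots<\theta_j$.

The divided difference at these points is a signed measure $\nu=\sum_i\nu_i\delta_{\theta_i}$. Its weights alternate in sign, and it annihilates polynomials of degree below $j$. Normalise it so that $\sum_i|\nu_i|=1$ and $\nu_i$ has the sign of $f(\theta_i)$. Under $G_s$, draw $\theta$ from $|\nu|$ and set $\sigma=s\,\mathrm{sign}f(\theta)$.

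**The logs are nearly identical.** Take one coin of bias $\theta$ for each episode, and pay 1 with probability $1/4+\text{coin}/2+a\sigma\Delta$. This simulates any adaptive collection rule from $\sigma$ and $L$ coins, and $\sigma$ determines the optimal actions. The number of heads is sufficient for the coins. By Lemma 3 with $n=L$, the total variation distance for one task is at most
$$\sup_{|g|\le1}\int\mathcal Bg\,d\nu\le\sum_{i=j}^L\sqrt{(2i+1)\lambda_i}.$$
The sum is empty if $j=L+1$. Otherwise it is at most $\sqrt3L^{3/2}e^{-j^2/(4L)}\le1/(2N)$, since $N\ge L\ge2$. The two laws of the training data are therefore within $1/2$.

**The optimal agents differ.** We have $J_{G_s}(\pi)=K\,\mathbb E\mu+\Delta\sum_t\mathbb E[\sigma a_t]$. Let $\mathbb E_0$ denote expectation when all actions have mean $\mu$. The relative entropy per episode is at most $16\Delta^2/3$. Pinsker's inequality gives
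$$\Big|J_{G_s}(\pi)-K\,\mathbb E\mu-s\Delta\sum_t\mathbb E_0[a_t\,\mathrm{sign}f(\theta)]\Big|\le4\Delta^2K^{3/2}.$$
Every agent thus has $J_{G_+}(\pi)+J_{G_-}(\pi)\le2K\,\mathbb E\mu+8\Delta^2K^{3/2}$.

An agent that knows $s$ can play uniform signs for $k$ episodes, and then signs with conditional mean $s\cos(\alpha X_k)$. This gives
$$J^\star_{G_s}\ge K\,\mathbb E\mu+K\Delta\gamma/2-4\Delta^2K^{3/2}.$$
With $\Delta=\gamma/(32\sqrt K)$, the two excess regrets sum to at least $\gamma^2\sqrt K/64$. The two-point method completes the proof of Theorem 2. $\square$
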